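# Mean Field Systems of Convex Integrate and Fire Neurons Can Have Arbitrarily Many Stable Bursting Cycles, Even Below Rheobase

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction. 2 The Mean Field System. 3 Analytical Results. 4 Non-Smooth Limit Cycles. 5 Coexisting Rhythms Demonstrated in the Full Network. 6 Discussion.

**Abstract.** Nicola and Campbell studied a planar, non-smooth mean field system for networks of adapting neurons with a convex nonlinearity $F$. Their numerical bifurcation diagram has up to two limit cycles, one of which is a stable bursting cycle. We ask how much of this picture can hold for all convex $F$, assuming that adaptation is slower than the synapses. For their reduced (square root) system we find an explicit region of the coupling–current plane, whose corners are their two co-dimension 2 boundary equilibrium points. Outside it, no $F$ produces a periodic orbit. At each point inside it, and for each $n$, some convex polynomial $F$ produces $n$ stable bursting cycles once both time constants are large enough. For each $F$ and each ratio of time constants, we also find the exact infimum of the currents at which bursting is possible, and it can lie below rheobase. The constructions also apply to the unreduced system. There, even the Izhikevich and adaptive exponential models can have two stable bursting cycles, if the synaptic reversal potential is far above the spike cutoff. With slow synapses, small jumps and purely spike-triggered adaptation, the stable cycles that we construct in the unreduced system persist as distinct rhythms of spiking networks of every size.

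## 1 Introduction

The Izhikevich [7], adaptive exponential (AdEx) [2] and quartic [14] neurons belong to one class of two-dimensional integrate and fire models. Its members differ only in a convex function $F$ in the voltage equation. For a single neuron the choice of $F$ matters rather little, since Touboul [14] showed that the main local bifurcations are common to the class.

Nicola and Campbell derived a planar mean field system for networks of these neurons [11] and analyzed its non-smooth bifurcations [12]. They located two co-dimension 2 points on the rheobase line $I=I_{rh}$, at coupling strengths $\bar g$ and $g^*$. For an Izhikevich network they found numerically a stable bursting cycle, which can coexist with one unstable cycle. They also argued, using a weak coupling expansion, that below rheobase a network which falls silent cannot fire again [12, §4.3].

The formulas for $\bar g$ and $g^*$ hold for every $F$, so one might hope that the global picture is model independent as well. Here we show that it is not, and we find the exact limits of several such statements. We assume throughout that the time constants satisfy $\gamma=\tau_s/\tau_w<1$, the case in which [12] predicts bursting.

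Our main result, Theorem 1, concerns the region
$$\Omega=\{g>\bar g,\ I>I_{rh}\}\cup\{g>g^*\}.$$
Outside $\Omega$ the reduced system of [12] never oscillates. At every point of $\Omega$ it has arbitrarily many stable bursting cycles, for suitable convex polynomials $F$ and large $\tau_s$. Such polynomials can also be found arbitrarily $C^2$-close to the Izhikevich nonlinearity on compact intervals, for suitable $(g,I)$.

Theorem 2 fixes $F$ and $\gamma$ and leaves the other parameters free. The reduced system can then burst at current $I$ if and only if
$$I>\inf_v\Big[\frac{F'(v)^2}{\gamma F''(v)}-F(v)\Big],$$
where $v$ ranges over the voltages above the minimum of $F$. Theorem 3 gives at least $3d/4-1$ bursting cycles for some polynomial of each degree $d$ divisible by four. Theorem 4 gives two stable bursting cycles in the unreduced system of each standard model, for a large reversal potential and current. Theorem 5 transfers the stable cycles of the unreduced system to the spiking network in an averaging limit. Each theorem is stated at the end of the argument that proves it.

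## 2 The Mean Field System

### 2.1 The Full Network

We consider $N$ all-to-all coupled neurons with purely spike-triggered adaptation. Between spikes,
$$\frac{dv_i}{dt}=F(v_i)-w_i+I+gs(e_r-v_i),\qquad \frac{dw_i}{dt}=-\frac{w_i}{\tau_w},\qquad \frac{ds}{dt}=-\frac{s}{\tau_s}. \tag{1}$$
When $v_i$ reaches $v_{peak}$ it is reset to $v_{reset}$, while $w_i$ increases by $\hat w$ and $s$ increases by $\hat s/N$. The constants $g,\hat s,\hat w$ are positive.

We call $F$ *admissible* if it is $C^3$, if $F''>0$ except at finitely many points, if $F'$ vanishes at some $v_0$, and if $F'(v)\to\infty$ as $v\to\infty$. All $F$ below are admissible. The rheobase is $I_{rh}=-F(v_0)$. We assume $e_r>v_0$ and $v_{reset}<v_0<v_{peak}$.

The three *standard models* of [12] are $v(v-\alpha)$, $e^v-v$ and $v^4-\beta v$ with $\beta>0$. Direct differentiation shows that each satisfies
$$F''>0\quad\text{and}\quad F'F'''\le (F'')^2\qquad\text{on }[v_0,\infty). \tag{2}$$

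### 2.2 The Full and Reduced Mean Field Systems

Put $x=gs\ge0$ and measure time in units of $\tau_s$. The mean field system of [12] becomes
$$\dot x=-x+\Lambda R,\qquad \dot w=-\gamma w+k\Lambda R,\qquad\text{where}\quad \Lambda=g\hat s\tau_s,\quad k=\frac{\hat w}{g\hat s}. \tag{3}$$
To define the firing rate $R(x,w)$, let
$$G=F(v)-w+I+x(e_r-v),\qquad H=\min_{v\in V}G=W(x)-w .$$
The curve $w=W(x)$ is the switching manifold, and $R=0$ where $H\le0$. Where $H>0$ there are two versions:

- the *full system* has $V=[v_{reset},v_{peak}]$ and $R=\big[\int_V dv/G\big]^{-1}$;
- the *reduced system* has $V=\mathbb R$ and $R=\sqrt H$.

In both cases $R$ is continuous, nonincreasing in $w$, and $C^1$ where $H>0$. Letting $\tau_s\to\infty$ with $\gamma,g,\hat s,\hat w$ fixed sends $\Lambda\to\infty$ and changes nothing else in (3).

The minimizer $v^*(x)$ solves $F'(v^*)=x$, except that $v^*=v_{peak}$ in the full system when $x\ge F'(v_{peak})$. The function $W$ is concave and $C^1$, with
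$$W'=e_r-v^*,\qquad W(0)=I-I_{rh},\qquad W'(0)=e_r-v_0 .$$
Call $x>0$ *regular* if $v^*(x)$ is interior to $V$ with $F''(v^*)>0$, or if $x>F'(v_{peak})$ in the full system. Near a regular point $W$ is $C^3$. In the first case $W''=-1/F''(v^*)$, and in the second $W''=0$.

The thresholds of [12] are $\bar g=\hat w/(\hat s(e_r-v_0))$ and $g^*=\bar g/\gamma$. Thus
$$g>\bar g\iff W'(0)>k,\qquad g>g^*\iff W'(0)>k/\gamma. \tag{4}$$

A *bursting cycle* is a nonconstant periodic solution which enters $H<0$. Those we construct cross the switching manifold transversally and have a $C^1$ return map. We call such a cycle *stable* or *unstable* when the derivative of this map is less than or greater than one.

We need one estimate on the rate. Write $R=r(x,H)$. For $x$ near a regular point and small $H>0$, we claim that
$$|\partial_x r|\le Cr. \tag{5}$$
In the reduced system $\partial_x r=0$. In the full system $G=H+F(v)-F(v^*)-x(v-v^*)$, which gives
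$$\partial_x r=r^2\int_V\frac{v^*-v}{G^2}\,dv .$$
If $x>F'(v_{peak})$, then $|v-v^*|\le CG$ and (5) follows. Otherwise $(v-v^*)^2\le CG$ and
$$v-v^*=\frac{\partial_vG}{F''(v^*)}+O\big((v-v^*)^2\big).$$
The first term integrates to a multiple of $1/G$ evaluated at the ends of $V$, which is bounded. The second contributes $O(1/r)$ to the integral. This proves (5).

## 3 Analytical Results

Spikes leave $z=w-kx$ unchanged, and quiescence leaves $x^{-\gamma}w$ unchanged. Our analysis rests on the values of these two quantities along the switching manifold,
$$\psi(x)=W(x)-kx,\qquad Q(x)=x^{-\gamma}W(x).$$
Set $U=\gamma W-xW'=-x^{1+\gamma}Q'$. Then (3) gives
$$\dot z=(1-\gamma)kx-\gamma z,\qquad \dot H=U(x)-\gamma H+\psi'(x)\Lambda R. \tag{6}$$

### 3.1 Conditions That Exclude Oscillation

Since (3) is not Lipschitz, we use arguments which do not require uniqueness of solutions. On a nonconstant periodic solution $R$ is not identically zero, so $x>0$ and $w>0$ there.

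Consider first the reduced system with $g\le\bar g$. By (4) and concavity, $\psi$ is nonincreasing. Write $\dot x=f(x,z)$. As $H=\psi(x)-z$, the function $f+x$ is nonincreasing in both variables. The intermediate value theorem on the line $\dot z=0$ gives an equilibrium $(x_e,z_e)$. Put
$$L=\tfrac12(1-\gamma)k(x-x_e)^2-\int_{z_e}^z f(x_e,\zeta)\,d\zeta .$$
Along any solution,
$$\dot L=(1-\gamma)k(x-x_e)\big[f(x,z)-f(x_e,z)\big]+\gamma(z-z_e)f(x_e,z)\le-(1-\gamma)k(x-x_e)^2 .$$
A periodic solution therefore has $x\equiv x_e$, and it is constant by (6). The same argument applies to the full system when $k\ge e_r-v_{reset}$, since $G=F(v)+I-z+x(e_r-k-v)$ is then nonincreasing in $x$ for every $v\in V$.

Next consider either system with $I\le I_{rh}$ and $g\le g^*$. Then $W(x)\le kx/\gamma$. On a nonconstant periodic solution, $\dot z=kx-\gamma w$ must vanish somewhere. At each of its zeros $H\le0$, so $R=0$ and $\ddot z=-(1-\gamma)kx<0$. This is impossible at a minimum of $z$.

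We conclude that the reduced system has no nonconstant periodic solution when $(g,I)\notin\Omega$.

### 3.2 A Necessary Condition on the Current

In this subsection we assume $e_r\le v_{peak}$ for the full system. For $v>v_0$ define
$$E(v)=v+\frac{\gamma}{1-\gamma}\,\frac{I+F(v)}{F'(v)},\qquad \rho(v)=\frac{(I+F(v))F''(v)}{F'(v)^2}.$$
At $x=F'(v)$, with $v\in V$, differentiation gives
$$Q'(x)=(1-\gamma)x^{-\gamma}\big(e_r-E(v)\big),\qquad (1-\gamma)E'(v)=1-\gamma\rho(v). \tag{7}$$

A bursting cycle contains a quiescent arc $w=\ell x^\gamma$, with $\ell>0$, which leaves the switching manifold at some $x=b$ and returns at some $x=a<b$. Hence $Q(a)=Q(b)=\ell$ and $Q<\ell$ in between. So there are $x_1<x_2$ in $(a,b)$ with $Q'(x_1)<0<Q'(x_2)$.

Concavity gives $W(x_2)>0$. Therefore $W'(x_2)>0$, that is, $v^*(x_2)<e_r$. Thus (7) applies at both points, and it shows that $E$ decreases somewhere. There $\gamma\rho>1$. It follows that bursting requires
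$$I>I_b:=\inf\Big\{\frac{F'(v)^2}{\gamma F''(v)}-F(v)\ :\ v>v_0,\ F''(v)>0\Big\}. \tag{8}$$

### 3.3 The Slow Synapse Limit ($\Lambda\to\infty$)

For large $\Lambda$ a burst is nearly a straight segment of slope $k$. Accordingly, we call a pair of regular points $a<b$ a *chord* if
$$\begin{aligned}&\psi(a)=\psi(b),&&\psi'(a)>0>\psi'(b),\\ &Q(a)=Q(b),&&Q'(a)<0<Q'(b),\qquad Q<Q(a)\text{ on }(a,b).\end{aligned}$$
The segment $z=\psi(a)$ and the arc $w=Q(a)x^\gamma$, for $a\le x\le b$, then form a closed loop. The *multiplier* of the chord is
$$m=\frac{\psi'(a)\,Q'(b)}{\psi'(b)\,Q'(a)}>0. \tag{9}$$
We follow solutions around the loop in four steps.

*Onset of the burst.* Take a small box in which $x$ is near $a$ and $0\le H\le h$. There $U-\gamma H$ and $\psi'$ are bounded below by a positive constant. By (6), $H$ increases and can serve as the independent variable:
$$\frac{dx}{dH}=f_\Lambda(x,H)=\frac{\Lambda r-x}{U-\gamma H+\psi'\Lambda r}.$$
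The denominator is at least a constant times $1+\Lambda r$. By (5), the numerator, the denominator and their $x$-derivatives are all $O(1+\Lambda r)$. So $f_\Lambda$ and $\partial_xf_\Lambda$ are bounded uniformly in $\Lambda$. In particular, solutions cross the switching manifold uniquely here.

For each $H>0$, the function $1/(\Lambda r)$ tends to zero together with its $x$-derivative. Hence $f_\Lambda(\cdot,H)\to1/\psi'$ in $C^1$, and dominated convergence gives
$$\int_0^h\|f_\Lambda(\cdot,H)-1/\psi'\|_{C^1}\,dH\to0 .$$
Take $h$ small enough that solutions starting close to $a$ stay in the box. Apply Gronwall's inequality to the equation and to its variational equation. The transition map from $H=0$ to $H=h$ then converges in $C^1$ to that of $dx/dH=1/\psi'(x)$. This limit conserves $\psi(x)-H=z$.

*Body of the burst.* The part of the segment on which $H\ge h$ is compact, and it meets $H=h$ transversally. Near it we divide the vector field by $\Lambda R$. The result converges in $C^1$ to the constant field $(1,k)$. So this transition map also converges in $C^1$ to one which conserves $z$.

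*End of the burst.* Near $b$, both $U-\gamma H$ and $\psi'$ are negative and bounded away from zero. The first step applies again, with $H$ decreasing from $h$ to $0$.

*Quiescence.* Here $x^{-\gamma}w$ is conserved exactly. The resulting map from a neighbourhood of $b$ to a neighbourhood of $a$ does not depend on $\Lambda$. Its derivative at $b$ is $Q'(b)/Q'(a)$.

In the limit, the first three steps send $a$ to $b$ with derivative $\psi'(a)/\psi'(b)$. The return map therefore converges in $C^1$ to a map which fixes $a$ and has derivative $m$ there. Such a fixed point persists when $m\ne1$. In summary:

**Proposition 1.** *In either system, let $(a,b)$ be a chord with $m\ne1$. For all large $\Lambda$, system (3) has a bursting cycle which converges to the loop of the chord as $\Lambda\to\infty$. It is stable if $m<1$ and unstable if $m>1$. Solutions near it are unique.*

The Jacobian of the equations $\psi(a)=\psi(b)$ and $Q(a)=Q(b)$ is nonsingular exactly when $m\ne1$. Such chords therefore survive $C^1$-small changes of $W$ which keep the nearby points regular.

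We will also use the following consequence of Taylor's theorem. Suppose a $C^3$ function $\phi$ has a nondegenerate critical point $x_0$ and takes equal values at the two points $x_0+\sigma\pm\xi$ near $x_0$. Then
$$\sigma=-\frac{\phi'''(x_0)}{6\phi''(x_0)}\,\xi^2+o(\xi^2). \tag{10}$$

### 3.4 The Chord Condition for Large $e_r$

Assume $F''>0$ on $[v_0,\infty)$, and fix $c>v_0$ in the interior of $V$. Put
$$T(x)=F(c)-\min_{v\in V}\big[F(v)+x(c-v)\big].$$
This function is convex, and $T'=v^*-c$ is locally Lipschitz. Its minimum is $T(F'(c))=0$. For $0<y<T(0)$, let $a(y)<b(y)$ be the two solutions of $T=y$, and define the $C^1$ function
$$D(y)=M(a(y),b(y)),\qquad M(a,b)=\frac{b^{1-\gamma}-a^{1-\gamma}}{a^{-\gamma}-b^{-\gamma}}.$$
The function $M$ is homogeneous of degree one and extends analytically across $a=b$, with
$$M(x-\xi,x+\xi)=\frac{1-\gamma}{\gamma}\Big[x-\frac{(1+\gamma)\xi^2}{3x}+O\Big(\frac{\xi^4}{x^3}\Big)\Big]. \tag{11}$$

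Given a number $D_0$, choose $e_r=c+k$ and $I=kD_0-F(c)$. Then $W=k(D_0+x)-T$. Each pair $(a(y),b(y))$ satisfies the chord conditions on $\psi$, and
$$Q(b)-Q(a)=k\,(a^{-\gamma}-b^{-\gamma})\,\big[D(y)-D_0+y/k\big]. \tag{12}$$
For large $k$, a simple zero of $D-D_0$ gives a nearby zero of the bracket, with slope of the same sign. Moreover
$$U/k=\gamma D_0-(1-\gamma)x+(xT'-\gamma T)/k$$
is strictly decreasing on any given compact interval once $k$ is large. The equality $Q(a)=Q(b)$ then forces $U(a)>0>U(b)$, so $Q$ first decreases and then increases on $[a,b]$. Hence $(a,b)$ is a chord if its endpoints are regular.

Finally, the derivative of the left side of (12) is $Q'(b)/T'(b)-Q'(a)/T'(a)$. Both quotients are positive, and their ratio is $m$. We have shown the following.

**Proposition 2.** *Under the assumptions above, let $y_1,\dots,y_n$ be simple zeros of $D-D_0$ at which $a$ and $b$ are regular. For large $k$, with $e_r=c+k$ and $I=kD_0-F(c)$, there are $n$ corresponding chords. The $j$th has $m<1$ if $D'(y_j)<0$, and $m>1$ if $D'(y_j)>0$.*

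## 4 Non-Smooth Limit Cycles

### 4.1 Arbitrarily Many Stable Cycles ($(g,I)\in\Omega$)

We first build a switching manifold with a continuum of chords. Given $x_c>0$ and $\theta>0$, let
$$W_0(x)=\frac{z_0+kx}{1+\theta(x_c/x)^\gamma},\qquad z_0=\Big(\frac{1+\theta}{\gamma}-1\Big)kx_c .$$
The associated functions $\psi_0$ and $Q_0$ satisfy
$$\psi_0+\theta x_c^\gamma Q_0\equiv z_0. \tag{13}$$
We have $W_0(x_c)=kx_c/\gamma$, and hence $x_c^\gamma Q_0'(x_c)=\psi_0'(x_c)$. By (13) both sides vanish. It follows that $x_c^\gamma Q_0''(x_c)=W_0''(x_c)+(1-\gamma)k/x_c$. Differentiating (13) twice now gives
$$W_0(x_c)=\frac{kx_c}{\gamma},\qquad W_0'(x_c)=k,\qquad W_0''(x_c)=-\frac{\theta}{1+\theta}\,\frac{(1-\gamma)k}{x_c}. \tag{14}$$
Fix a small closed interval $J$ around $x_c$ on which $W_0'>0$ and $W_0''<0$. By (13), every pair $a<x_c<b$ in $J$ with $\psi_0(a)=\psi_0(b)$ satisfies the chord conditions with $m=1$.

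Next we attach this piece to the prescribed data at $x=0$. Write $\mu=I-I_{rh}$ and $A=e_r-v_0$. If $(g,I)\in\Omega$, we can choose $x_c$ so that
$$\mu+kx_c<kx_c/\gamma<\mu+Ax_c. \tag{15}$$
Indeed, if $A>k/\gamma$, any large $x_c$ will do. If $A>k$ and $\mu>0$, take $x_c$ slightly larger than $\mu/(k/\gamma-k)$.

Take $\theta=1$. By (14) and (15), after shrinking $J$, its left endpoint $x_L$ satisfies
$$W_0'(x_L)<\frac{W_0(x_L)-\mu}{x_L}<A .$$
Consider the smooth continuations of $W_0'$ over $[0,x_L]$ which have negative derivative and equal $A$ at $0$. They form a convex set, and their means come arbitrarily close to both $W_0'(x_L)$ and $A$. One of them therefore has the mean displayed above. In this way $W_0|_J$ extends to a smooth function $W_1$ on $\mathbb R$ with
$$W_1''<0,\qquad W_1(0)=\mu,\qquad W_1'(0)=A,$$
and with $W_1''=-1$ for large $|x|$.

We now break the continuum. Let $\chi$ be smooth and supported in a small compact interval of $J$ just to the right of $x_c$. Choose it to have infinitely many zeros $b_j$ with $\chi'(b_j)<0$. Let $a_j\in J$ be the point below $x_c$ with $\psi_0(a_j)=\psi_0(b_j)$, and put $W=W_1+\epsilon\chi$.

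For small $\epsilon>0$ we still have $W''<0$, and $\psi'<0<Q'$ on the support of $\chi$. So every $(a_j,b_j)$ remains a chord. At $b_j$ the perturbation decreases $Q'$ and increases $|\psi'|$, while at $a_j$ it changes nothing. By (9), each of these chords has $m<1$.

It remains to find a neuron with this switching manifold. Define $F$ by the Legendre transform
$$v=e_r-W'(x),\qquad F(v)=W(x)-xW'(x)-I. \tag{16}$$
The map $x\mapsto v$ is a diffeomorphism of $\mathbb R$, with $F'(v)=x$ and $F''(v)=-1/W''(x)>0$. Thus $F$ is admissible, its minimum is $-I_{rh}$ at $v_0$, and its reduced system has switching manifold $W$. On $J$ we have $v_0<v^*<e_r$. So the full system has the same $W$ there, provided $v_{peak}\ge e_r$.

To obtain a polynomial, approximate $\sqrt{F''}$ by a polynomial $q$, uniformly on a compact interval containing $[v_0,e_r]$. Integrate $q^2+\epsilon'$ twice, with $\epsilon'>0$ small, keeping the value and slope at $v_0$. This changes $v^*$ uniformly little on $J$, so it changes $W$ little in $C^1(J)$. Any given finite set of the chords survives, with $m<1$.

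The construction can also be made inside a given model with $F''(v_0)>0$. Pick $v_c>v_0$ so close to $v_0$ that $(1-\gamma)(e_r-v_c)>F'(v_c)/F''(v_c)$. Set $x_c=F'(v_c)$, choose $g$ so that $k=e_r-v_c$, and choose $I$ so that $W(x_c)=kx_c/\gamma$. Then
$$0<-W''(x_c)<(1-\gamma)k/x_c .$$
By (14), some $\theta$ makes $W_0$ agree with $W$ to second order at $x_c$. Splicing $W_0$ into $W$ with a cutoff function of width $h$ changes $W$ by $O(h)$ in $C^2$. By (16), applied locally, the change in $F$ is also $C^2$-small. We then add $\epsilon\chi$ and approximate by a polynomial as before.

Combining these constructions with Proposition 1 and §3.1, we arrive at the main result.

**Theorem 1.** *Fix $\gamma\in(0,1)$, $\hat s$, $\hat w$, $I_{rh}$ and $v_0<e_r$. Consider admissible functions $F$ with minimum $-I_{rh}$ at $v_0$.*

1. *If $(g,I)\notin\Omega$, the reduced system has no nonconstant periodic solution, for any such $F$ and any $\tau_s$.*
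2. *If $(g,I)\in\Omega$, then for every $n$ there is such a polynomial $F$, with $F''>0$, for which the reduced system has at least $n$ stable bursting cycles for all large $\tau_s$. There is also a single $C^\infty$ function $F$ for which their number tends to infinity with $\tau_s$.*
3. *Given any such $F_1$ with $F_1''(v_0)>0$, there is a point $(g,I)$ at which the polynomials in part 2 can be chosen arbitrarily $C^2$-close to $F_1$ on any compact interval.*

*Parts 2 and 3 also hold for the full system, for any fixed $v_{reset}<v_0$ and $v_{peak}\ge e_r$.*

### 4.2 The Lowest Bursting Current ($I=I_b$)

We now show that (8) cannot be improved. Let $I>I_b$. The open set $\{v>v_0:\gamma\rho(v)>1\}$ is then nonempty. On each of its components $I+F>0$, so $E(v)>v$, while $E$ is decreasing by (7). The component is therefore bounded, and $\gamma\rho=1$ at its right endpoint. By the mean value theorem it contains a point $v_1$ with
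$$\gamma\rho(v_1)>1,\qquad\rho'(v_1)<0 .$$

Set $e_r=E(v_1)>v_1$ and $x_1=F'(v_1)$. In the full system take $v_{peak}\ge e_r$. By (7), $Q'(x_1)=0$. Differentiating (7) with respect to $v$ gives, at $v_1$,
$$F''Q''=x_1^{-\gamma}(\gamma\rho-1)>0,\qquad \frac{d}{dv}(F''Q'')=\gamma x_1^{-\gamma}\Big[\rho'-2(\gamma\rho-1)\frac{F''}{F'}\Big]<0 .$$
So $Q$ has a nondegenerate minimum at $x_1$, and $W''/Q''=-1/(F''Q'')$ has negative derivative there.

For $\ell$ slightly above $Q(x_1)$, let $a<x_1<b$ be the nearby solutions of $Q=\ell$. Since $W$ is strictly concave near $x_1$, they form a chord when $k$ takes the positive value
$$k(\ell)=\frac{W(b)-W(a)}{b-a}.$$
With $\xi=(b-a)/2$, formula (10) gives
$$k(\ell)=W'(x_1)+\frac{\xi^2}{6}\Big(W'''-\frac{W''Q'''}{Q''}\Big)(x_1)+o(\xi^2).$$
The expression in parentheses equals $Q''\,(W''/Q'')'$, which is negative. Hence $k'(\ell)<0$ for some $\ell$. On the other hand, differentiating the definition of $k(\ell)$ gives
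$$(b-a)\,k'(\ell)=\frac{\psi'(b)}{Q'(b)}-\frac{\psi'(a)}{Q'(a)}=\Big|\frac{\psi'(a)}{Q'(a)}\Big|\Big(1-\frac1m\Big).$$
That chord therefore has $m<1$. Proposition 1 and §3.2 now give the following.

**Theorem 2.** *Fix an admissible $F$ and $\gamma\in(0,1)$. The reduced system has a bursting cycle at current $I$, for some values of $e_r$, $k$ and $\Lambda$, if and only if $I>I_b$. In that case the cycle can be chosen stable. The same is true of the full system, if $v_{peak}$ is also free subject to $v_{peak}\ge e_r$.*

In particular, bursting below rheobase is possible in this setting exactly when
$$\sup_{v>v_0}\frac{(F+I_{rh})F''}{(F')^2}>\frac{\tau_w}{\tau_s}.$$
It is thus possible for some $\tau_w>\tau_s$ if and only if $F+I_{rh}$ fails to be log-concave on $(v_0,\infty)$.

Under (2) the ratio $F'/F''$ is nondecreasing, so
$$F+I_{rh}=\int_{v_0}^v \frac{F'}{F''}\,F''\le \frac{(F')^2}{F''}.$$
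The three standard models therefore do not burst below rheobase in this setting, which agrees with [12] and needs no weak coupling expansion.

A small change of model gives a different answer. The quartic $F=v^4+4v$, whose linear term has the opposite sign to that in [12], has $I_{rh}=3$. Taking $v=1$ in (8) gives $I_b\le 16/(3\gamma)-5$. This model can burst stably below rheobase whenever $1<\tau_w/\tau_s<3/2$.

### 4.3 Polynomial Models of Given Degree

Let $d=4n$. Let $f_e$ be an even polynomial of degree $d$ with $f_e(0)=0$ and $f_e''>0$. Let $f_o$ be an odd polynomial of degree less than $d$. For small $\delta>0$, the polynomial
$$F(v)=v/\delta+f_e(v)+\delta f_o(v)$$
has $F''>0$ and $v_0<0$. We apply §3.4 with $c=0$, so that $T(F'(v))=vF'(v)-F(v)$.

Parametrize the level by $y=uf_e'(u)-f_e(u)$, with $u$ in a compact interval of $(0,\infty)$. By the implicit function theorem, the two voltages at this level are
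$$v_\pm=\pm u-\delta\,\frac{uf_o'(u)-f_o(u)}{uf_e''(u)}+O(\delta^2).$$
In the full system we take $V$ to contain these voltages and $v_0$ in its interior. The points $a$ and $b$ are then
$$F'(v_\pm)=\frac1\delta\pm f_e'(u)+\delta\,\frac{f_o(u)}{u}+O(\delta^2).$$
By (11), with an error that is $O(\delta^2)$ in $C^1$,
$$\frac{\gamma}{1-\gamma}D=\frac1\delta+\delta\Big[\frac{f_o(u)}{u}-\frac{1+\gamma}{3}f_e'(u)^2\Big]+O(\delta^2). \tag{17}$$

We need the bracket to have many zeros while $f_e$ stays convex. Put
$$B(u)=u+u^{2n-1},\qquad \Pi(u)=\prod_{j=1}^{3n-1}(u^2-j^2).$$
Polynomial division gives $\Pi=2Bq+p$. Here $q$ is odd of degree $4n-1$ with positive leading coefficient, and $p$ is even of degree at most $2n-2$. Choose
$$f_e'=B+\epsilon q,\qquad f_o=\frac{1+\gamma}{3}\,u\,(B^2-\epsilon p).$$
These have the required parities and degrees. Since $B'\ge1$ and $q'$ is bounded below, $f_e''>0$ for small $\epsilon>0$. The bracket in (17) becomes
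$$-\frac{1+\gamma}{3}\,\epsilon\,(\Pi+\epsilon q^2).$$
For small $\epsilon$ it has simple zeros near $u=1,\dots,3n-1$, with alternating slopes. Fix $\epsilon$, and then a small $\delta$. Proposition 2 with $D_0=(1-\gamma)/(\gamma\delta)$, followed by Proposition 1, gives the lower bound.

**Theorem 3.** *Let $\gamma\in(0,1)$ and let $d$ be a positive multiple of four. There are a polynomial $F$ of degree $d$ with $F''>0$, and values of the other parameters, for which the reduced and full systems each have at least $3d/4-1$ bursting cycles, alternately stable and unstable.*

### 4.4 Two Stable Cycles in the Standard Models ($e_r>v_{peak}$)

In the full system, the cutoff $v_{peak}$ is enough to create a second rhythm. Let $F$ satisfy (2), and take $c\in(v_0,v_{peak})$ in §3.4. We show that $D$ falls, rises and falls again. Its initial value is $D(0^+)=(1-\gamma)F'(c)/\gamma$.

At $x=F'(c)$ we have $T''=1/F''(c)$ and $T'''=-F'''(c)/F''(c)^3$. With $\xi=(b-a)/2$, formulas (10) and (11) give
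$$D(y)-D(0^+)=\frac{1-\gamma}{\gamma}\,\frac{\xi^2}{6F'(c)}\Big[\frac{F'F'''}{(F'')^2}(c)-2(1+\gamma)\Big]+o(\xi^2).$$
By (2) this is negative for small $y$.

Next fix $y_2$ with $0<y_2<F(v_{peak})-F(v_0)$, and let $c$ increase to $v_{peak}$. We have $T(0)=F(c)-F(v_0)$ and $v_0-c\le T'\le v_{peak}-c$. Therefore
$$a(y_2)\ge\frac{T(0)-y_2}{c-v_0},\qquad b(y_2)\ge\frac{y_2}{v_{peak}-c}.$$
So $a(y_2)$ stays in a compact subset of $(0,\infty)$, while $b(y_2)\to\infty$. Hence $D(y_2)\to\infty$. We fix $c$ with $D(y_2)>D(0^+)$, and then $y_1<y_2$ with $D(y_1)<D(0^+)$.

Finally, as $y\to T(0)$ we have $a\to0$ with $b$ bounded, so $D\to0$.

By Sard's theorem for $C^1$ functions of one variable, $D$ has a regular value $D_0\in(D(y_1),D(0^+))$. We choose it different from the value of $D$ at the one level, if any, where $b=F'(v_{peak})$. Then $D-D_0$ has three simple zeros whose slopes are negative, positive and negative.

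As a check, take the Izhikevich model with $\gamma=1/2$, so that $D^2=ab$. Choose $c$ and the unit of $x$ so that $F'(c)=10$ and $F'(v_{peak})=11$. The pairs $(a,b)=(10,10),(9,11),(5,23)$ then occur in this order, giving $D^2=100,\ 99,\ 115$, before $D$ falls to zero.

Propositions 1 and 2 yield the following.

**Theorem 4.** *Let $F$ satisfy (2), as the Izhikevich, AdEx and quartic models of [12] do. Fix $v_{reset}<v_0<v_{peak}$ and $\gamma\in(0,1)$. For every sufficiently large $e_r$ there are $k$ and $I$ such that, for all large $\Lambda$, the full system has at least two stable bursting cycles and one unstable bursting cycle.*

The construction uses conductances $gs>F'(v_{peak})$, at which the minimum of $G$ lies at the cutoff. The reduced system does not contain $v_{peak}$, so it cannot reproduce this mechanism.

## 5 Coexisting Rhythms Demonstrated in the Full Network

We now return to the network (1). Let $\Gamma$ be a stable cycle of the full system given by Proposition 1. Keep $g,\gamma,k,\Lambda$ fixed and put $\tau_s=1/\varepsilon$, so that $g\hat s=\varepsilon\Lambda$ and $\hat w=\varepsilon k\Lambda$. This leaves $\bar g$ and $g^*$ unchanged. Let $n_i(t)$ be $\varepsilon$ times the spike count of neuron $i$. In rescaled time $\varepsilon\dot v_i=G(v_i,x,w_i)$, and
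$$x(t)=x(0)-\int_0^tx+\frac\Lambda N\sum_in_i(t),\qquad w_i(t)=w_i(0)-\gamma\int_0^tw_i+k\Lambda n_i(t). \tag{18}$$

Let $K$ be the closed $\delta$-neighbourhood of $\Gamma$, with $\delta$ so small that $x>0$ on $K$. Choose $v_{min}<v_{reset}$ with $G(v_{min},\cdot,\cdot)>0$ on $K$. While all $(x,w_i)$ lie in $K$, voltages which start in $[v_{min},v_{peak}]$ stay there. We claim that on such time intervals, of bounded length,
$$n_i(t)=\int_0^tR(x,w_i)\,dt'+o(1)\qquad(\varepsilon\to0), \tag{19}$$
uniformly in $i$, $N$ and the initial data.

To see this, note that $G$ is bounded, so the spikes of each neuron are at least $\varepsilon/C$ apart. By (18), $x$ and $w_i$ vary by $O(h+\varepsilon)$ over an interval of length $h$. Given $\eta>0$, take $h$ so small that for $\varepsilon\le h$ the function $G(\cdot,x,w_i)$ stays within $\eta$ of its value at the start of the interval. Denote the starting point by $(x^0,w_i^0)$. Comparison with the two autonomous voltage equations bounds the increment of $n_i$:
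$$hR(x^0,w_i^0+\eta)-C\varepsilon\ \le\ \Delta n_i\ \le\ hR(x^0,w_i^0-\eta)+C\varepsilon .$$
The lower bound matters only when $H(x^0,w_i^0)>\eta$. In that case $\varepsilon\dot v_i\ge F(v_{reset})-F(v_0)>0$ below $v_{reset}$, so any initial delay there is $O(\varepsilon)$. Summing over intervals and using the uniform continuity of $R$ proves (19).

Let $S=\max_{i,j}|w_i-w_j|$, and let $\bar w$ be the mean of the $w_i$. By (18) and (19), $w_i=u_i+o(1)$, where $\dot u_i=-\gamma w_i+k\Lambda R(x,w_i)$. Whenever $u_i-u_j$ exceeds twice this error, we have $w_i>w_j$. Since $R$ is nonincreasing in $w$, it follows that $\dot u_i-\dot u_j\le-\gamma(w_i-w_j)$. Consequently
$$S(t)\le e^{-\gamma t}S(0)+o(1). \tag{20}$$
Thus $(x,\bar w)$ satisfies the integral form of (3), with an error which tends to zero as $S(0)$ and $\varepsilon$ do.

By the stability of $\Gamma$, we can choose $\delta_1<\delta/4$ and $t_1>0$ with the following property. Solutions of (3) starting within $\delta_1$ of $\Gamma$ are unique, stay within $\delta/4$ of $\Gamma$, and lie within $\delta_1/2$ of it at time $t_1$.

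Suppose that $(x,\bar w)$ starts within $\delta_1$ of $\Gamma$ and that $S(0)\le\delta_2$. If $\delta_2<\delta/4$ and $\varepsilon$ are small enough, the Arzelà–Ascoli theorem and uniqueness show that $(x,\bar w)$ stays within $\delta_1/2$ of the corresponding solution of (3). This holds until time $t_1$ or the first exit from $K$. Up to that time each $(x,w_i)$ is within $5\delta/8+o(1)$ of $\Gamma$. The jumps are $O(\varepsilon)$, so no exit occurs. By (20), after decreasing $\varepsilon$, both hypotheses hold again at time $t_1$. The argument can therefore be repeated indefinitely.

**Theorem 5.** *Let $\Gamma$ be a stable cycle of the full system given by Proposition 1, and let $\delta>0$ be small. There is $\delta'>0$ such that the following holds in the scaling above, for all small $\varepsilon$, uniformly in $N$. If the voltages of (1) start in $[v_{reset},v_{peak})$ and all $(gs,w_i)$ start within $\delta'$ of one point of $\Gamma$, then these pairs travel around $\Gamma$ and remain within $\delta$ of it for all time.*

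By (19), each neuron alternates between firing and quiescence. Applying the theorem to $n$ cycles with disjoint neighbourhoods gives a homogeneous network with $n$ distinct bursting rhythms. By Theorem 1, this can occur at a current below the rheobase of its neurons.

## 6 Discussion

Within the convex class, and for $\tau_w>\tau_s$, the thresholds $\bar g$, $g^*$ and $I_{rh}$ found in [12] describe exactly where the reduced system can oscillate. No bound on the number of limit cycles holds at any point of that region unless $F$ or the time constants are restricted further. Closeness to the Izhikevich model in $C^2$ is not a sufficient restriction. For bursting below rheobase, Theorem 2 identifies the missing hypothesis as log-concavity of $F+I_{rh}$.

The closest earlier results that we know of are the two cycles computed in [12], and Simpson's analysis of the birth of one limit cycle at a square root singularity [13, HLB 20]. Newman and Butera [10] describe multirhythmic bursting in single cells, where the rhythms differ in spike count and arise from the discreteness of the spikes. The rhythms found here are already distinct in the averaged equations. Avram [1] obtains a dichotomy of a similar kind for the equilibria of threshold networks.

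Several of our tools are borrowed. Replacing a fast excursion by a jump is standard for relaxation oscillations [9]. Creating cycles by perturbing a centre is classical for Liénard equations [8]. The idea that the even part of a polynomial can supply further cycles in a singular limit comes from Dumortier, Panazzolo and Roussarie [4], and was developed in [3]. Section 5 follows the slow synapse averaging of Ermentrout [5]; see also [6].

Some questions remain open. We have not estimated how large $\Lambda$ must be, and we make no claim about the fitted CA3 parameters of [12]. For the full system we have not decided which oscillations are possible in the strip
$$I>I_{rh},\qquad \frac{\hat w}{\hat s(e_r-v_{reset})}<g\le\bar g .$$
We have no upper bound to match Theorem 3. Finally, Theorem 4 needs a reversal potential above the spike cutoff. We do not know whether the full Izhikevich system can have two stable bursting cycles when $e_r<v_{peak}$.

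## References

[1] F. Avram. Threshold networks: global convergence, arbitrary multistability, and cusp bifurcations. arXiv:2611.41786, 2026.

[2] R. Brette and W. Gerstner. Adaptive exponential integrate-and-fire model as an effective description of neuronal activity. *J. Neurophysiol.*, 94:3637–3642, 2005.

[3] P. De Maesschalck and R. Huzak. Slow divergence integrals in classical Liénard equations near centers. *J. Dynam. Differential Equations*, 27:177–185, 2015.

[4] F. Dumortier, D. Panazzolo and R. Roussarie. More limit cycles than expected in Liénard equations. *Proc. Amer. Math. Soc.*, 135:1895–1904, 2007.

[5] G.B. Ermentrout. Reduction of conductance-based models with slow synapses to neural nets. *Neural Comput.*, 6:679–695, 1994.

[6] G.B. Ermentrout and D.H. Terman. *Mathematical Foundations of Neuroscience*. Springer, 2010.

[7] E.M. Izhikevich. Simple model of spiking neurons. *IEEE Trans. Neural Netw.*, 14:1569–1572, 2003.

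[8] A. Lins, W. de Melo and C.C. Pugh. On Liénard's equation. In *Lecture Notes in Math.* 597, 335–357. Springer, 1977.

[9] E.F. Mishchenko and N.Kh. Rozov. *Differential Equations with Small Parameters and Relaxation Oscillations*. Plenum, 1980.

[10] J.P. Newman and R.J. Butera. Mechanism, dynamics, and biological existence of multistability in a large class of bursting neurons. *Chaos*, 20:023118, 2010.

[11] W. Nicola and S.A. Campbell. Bifurcations of large networks of two-dimensional integrate and fire neurons. *J. Comput. Neurosci.*, 35:87–108, 2013.

[12] W. Nicola and S.A. Campbell. Nonsmooth bifurcations of mean field systems of two-dimensional integrate and fire neurons. *SIAM J. Appl. Dyn. Syst.*, 15:391–439, 2016. We refer to the version arXiv:1408.4767.

[13] D.J.W. Simpson. Twenty Hopf-like bifurcations in piecewise-smooth dynamical systems. arXiv:1905.01329, 2019.

[14] J. Touboul. Bifurcation analysis of a general class of nonlinear integrate-and-fire neurons. *SIAM J. Appl. Math.*, 68:1045–1079, 2008.
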